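# ALMOST DOUBLED ORDER FOR DIRICHLET OPTIMAL CONTROL BY EXTRAPOLATION FROM FINITELY MANY CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Linear finite elements approximate Dirichlet control problems with second order if there are finitely many smooth controls. For controls in $L^2(\Gamma)$, the known estimates on general quasi-uniform meshes stop at first order. We close this gap, up to an arbitrary $\varepsilon>0$, without changing the finite element space. We consider linear elliptic equations with $C^\infty$ coefficients, either on smooth domains in two or three dimensions with exactly fitted quasi-uniform meshes, or on Lipschitz polygons with meshes graded at the corners. From $\mathcal O(h^{-\varepsilon})$ finite element solutions of degree $k$ we construct, by extrapolation in frequency, approximations of the control-to-state operator and of the reduced Hessian. Their errors in the operator norm are $\mathcal O(h^{k+1-\varepsilon})$ and $\mathcal O(h^{2k-\varepsilon})$. For every closed convex admissible set, the resulting variational discretizations converge with order $2-\varepsilon$ for data in $L^2$ and with order $2k-\varepsilon$ for smooth data. For constant box constraints and smooth data we also give realizations with finitely many unknowns, without assumptions on the active set.*

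**Keywords** Dirichlet boundary control; Error estimates; Extrapolation; Finite elements; Superconvergence.

**AMS Subject Classification** 65N30; 65N15; 49M25; 35S15.

## 1. INTRODUCTION

This paper concerns the order of convergence that a given finite element space can deliver for Dirichlet boundary control. Vexler [19] proved the estimate $\|q-q_h\|=\mathcal O(h^2)$ for linear elements and a finite dimensional space of smooth controls. In [19, Remark 1.1], the finite dimension is described as essential for this order.

Later work on controls in $L^2(\Gamma)$ supports that view. On general quasi-uniform meshes, the estimates for the control error are of at most first order on polygons [1, 4, 15], on smooth domains [6], and on convex polyhedra [17]. On special planar meshes they reach order $3/2$, see [1, 6]. Pfefferer and Winkler [18] obtain $\mathcal O(h^2|\log h|^{3/2})$ for the unconstrained problem on polygons with angles below $2\pi/3$, using cells of diameter $h^2$ along the whole boundary. In three dimensions, such a mesh would have $h^{-4}$ cells.

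We study the following problem. Let $\Omega\subset\mathbb R^d$ be a bounded domain with boundary $\Gamma$, in one of two cases:

- **(S)** $d\in\{2,3\}$ and $\Gamma$ is of class $C^\infty$;
- **(P)** $d=2$ and $\Omega$ is a Lipschitz polygon, convex or not.

Let $A\in C^\infty(\bar\Omega)^{d\times d}$ be symmetric and positive definite. We set $L=-\operatorname{div}(A\nabla\,\cdot)$ and $a(v,w)=(A\nabla v,\nabla w)$, and write $\partial_A$ for the outer conormal derivative. The inner products and norms are $(\cdot,\cdot)$, $\|\cdot\|$ in $L^2(\Omega)$ and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_\Gamma$ in $L^2(\Gamma)$. The state equation is

$$Lu=f\ \text{ in }\Omega,\qquad u=q\ \text{ on }\Gamma. \tag{1.1}$$

Its very weak solution is $u=Sq+Gf$, where $G$ is the solution operator for $q=0$. Given $\alpha>0$, $f,\bar u\in L^2(\Omega)$, and any nonempty closed convex set $Q_{ad}\subset L^2(\Gamma)$, the control problem reads:

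$$\text{Minimize }\ \tfrac12\|Sq+Gf-\bar u\|^2+\tfrac\alpha2\|q\|_\Gamma^2,\qquad q\in Q_{ad}. \tag{1.2}$$

Its reduced Hessian is $\alpha+K$ with $K=S^*S$.

Let $V_h$ be the Lagrange finite element space of degree $k\ge1$, and let $V_h^0=V_h\cap H_0^1(\Omega)$. In case (S), the mesh is quasi-uniform of size $h$. Its curved simplices fill $\Omega$ exactly and satisfy the usual interpolation and inverse estimates, see [3]. In case (P), the mesh is shape regular, and the diameter of a cell $T$ satisfies

$$h_T\simeq h\,\big(\operatorname{dist}(T,\text{corners})+\rho\big),$$

where $\rho$ is a power of $h$ specified in Section 3. This mesh has $\mathcal O(h^{-2}|\log h|)$ cells. In neither case is any symmetry of the mesh required.

We denote by $G_hf\in V_h^0$ the Galerkin approximation of $Gf$, and by $\Pi_h$ the $L^2(\Gamma)$-projection onto $V_h|_\Gamma$. The standard discrete state $S_hq\in V_h$ is given by

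$$S_hq=\Pi_hq\ \text{ on }\Gamma,\qquad a(S_hq,\phi_h)=0\quad\forall\phi_h\in V_h^0. \tag{1.3}$$

In case (S), the errors of $S_h$ and $S_h^*S_h$ in the operator norm are at least $ch^{1/2}$ and $ch$, whatever the degree (Remark 3.2). Our purpose is to show that $\mathcal O(h^{-\varepsilon})$ solutions of (1.3) nevertheless determine explicit operators $\tilde S_h$ and $\tilde K_h$ with

$$\|S-\tilde S_h\|\le ch^{k+1-\varepsilon},\qquad \|K-\tilde K_h\|\le ch^{2k-\varepsilon}. \tag{1.4}$$

Using them in a variational discretization [10] of (1.2), we obtain

$$\|q-q_h\|_\Gamma=\begin{cases}\mathcal O(h^{2-\varepsilon})&\text{for }f,\bar u\in L^2(\Omega),\\ \mathcal O(h^{2k-\varepsilon})&\text{for }f,\bar u\in C^\infty(\bar\Omega).\end{cases} \tag{1.5}$$

The first line is the estimate of [19], up to $\varepsilon$, with no restriction on the dimension or the smoothness of the controls. For $k\ge2$, the second line exceeds the approximation order $k+1$ of $V_h$. It holds even if the control has kinks that the mesh does not resolve.

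The mechanism is visible for the Laplacian on the unit disc. There $K$ multiplies $e^{\mathrm im\vartheta}$ by $1/(2|m|+2)$. The operator $S_h$ cannot resolve frequencies $|m|\gg1/h$. However, the multiplier is a smooth function of $1/|m|$. Its values at $m=n,2n,\dots,sn$ therefore determine all higher ones up to $\mathcal O(n^{-s})$. The finite element errors at these $s$ frequencies are bounded by $h^{2k}$ times a power of $n$ that does not depend on $s$. We may thus take $n$ to be a small power of $1/h$, and then take $s$ large. We carry this out for variable coefficients, uniformly up to the corners.

**Remark 1.1.** The high-frequency expansion in Section 2 is a version of a classical construction used in boundary determination, see [11, 13]. Demanet and Ying [7] showed that classical symbols have rapidly convergent representations in the position, the direction, and the inverse frequency. Matrix probing [2, 5] fits such representations to a discrete operator, using random vectors. Here only frequencies far below $1/h$ are probed, because the finite element solver is superconvergent there. The reconstructed operators are then much more accurate than the discrete operators that were probed. For polygons with $k=1$ and no constraints, the rate of [18], where it applies, is slightly better than (1.5).

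Section 2 treats the continuous problem and its high-frequency behavior. Section 3 contains the construction and the proof of (1.4) and (1.5). In Section 4, problems with box constraints are reduced to finitely many unknowns. Section 5 extends the estimate for $S$ to parabolic equations on smooth domains. Open questions are collected in the last section.

## 2. OPTIMIZATION PROBLEM

Constants $c$ may depend on $\Omega$, $A$, $k$, the mesh constants, the order of a derivative, and the extrapolation order $s$. They do not depend on $h$, $\rho$, frequencies, or charts.

In case (S), we set $r=\sigma=1$. In case (P), we fix a small $R\le1$ and a smooth, concave, nondecreasing function $\varphi$ that equals the identity near $0$ and is constant on $[R,\infty)$. Near a corner $x_c$, we set $r(x)=\varphi(|A(x_c)^{-1/2}(x-x_c)|)$, and elsewhere $r=\varphi(R)$. Then $r$ is comparable to the distance to the corners. For $0<\rho<1$, the weight $\sigma=(r^2+\rho^2)^{1/2}$ satisfies $|D^j\sigma|\le c\sigma^{1-j}$. In both cases we write

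$$[v]_\gamma^2=\|\sigma^\gamma\nabla v\|^2+\|\sigma^{\gamma-1}v\|^2 .$$

The following estimates are of Kondrat'ev type [12].

**Proposition 2.1.** *There is $\beta\in(0,\frac14)$ such that for $|\gamma|\le\frac12+2\beta$, $v\in H_0^1(\Omega)$, $w\in L^2(\Omega)$, and $z=Gw$,*

$$[v]_\gamma^2\le c\,a(v,\sigma^{2\gamma}v), \tag{2.1}$$

$$\|r^{\gamma-1}z\|+\|r^\gamma\nabla z\|+\|r^{\gamma+1}\nabla^2z\|\le c\|r^{\gamma+1}w\|, \tag{2.2}$$

$$\|\partial_Az\|_\Gamma\le c\|r^{1/2}w\|,\qquad \|r^{-\beta}\partial_Az\|_\Gamma+\|\partial_Az\|_{H^\beta(\Gamma)}\le c\|w\|. \tag{2.3}$$

*Proof.* In case (S), this is $H^2$-regularity. In case (P), the variable $A(x_c)^{-1/2}(x-x_c)$ maps a neighborhood of $x_c$ in $\Omega$ to a sector of opening less than $2\pi$. We apply the Poincaré inequality on circular arcs and use $\varphi'(t)/\varphi(t)\le1/t$. For small $R$, this gives some $\gamma_0>\frac12$ with

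$$\int_\Omega (A\nabla r\cdot\nabla r)\,r^{-2}y^2\le\gamma_0^{-2}a(y,y),\qquad \|y/r\|\le c\|\nabla y\|\qquad\forall y\in H_0^1(\Omega).$$

Choose $\beta$ with $\frac12+2\beta<\gamma_0$. For $y=\sigma^\gamma v$, we have

$$a(v,\sigma^{2\gamma}v)=a(y,y)-\gamma^2\int_\Omega(A\nabla\sigma\cdot\nabla\sigma)\,\sigma^{-2}y^2\ge(1-\gamma^2\gamma_0^{-2})\,a(y,y),$$

which proves (2.1). Taking $v=z$ gives $[z]_\gamma\le c\|\sigma^{\gamma+1}w\|$. We let $\rho\to0$ and add the local $H^2$-estimates on the sets $\Omega_\varrho=\{r\simeq\varrho\}$ with dyadic $\varrho$. This proves (2.2).

On the corresponding boundary pieces, the scaled trace theorem gives

$$\|\partial_Az\|_{L^2}+\varrho^{1/2}|\partial_Az|_{H^{1/2}}\le c\varrho^{-1/2}\|\nabla z\|_{L^2(\Omega_\varrho)}+c\varrho^{1/2}\|\nabla^2z\|_{L^2(\Omega_\varrho)}.$$

Summing the squares and using (2.2) with $\gamma=-\frac12$ yields the first part of (2.3). With $\gamma=-\frac12-2\beta$, the right-hand side is at most $c\varrho^{2\beta}\|w\|$. In a dyadic partition of unity, each piece thus contributes at most $c\varrho^\beta\|w\|$ to the second part of (2.3). These contributions are summable. □

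The operator $S:L^2(\Gamma)\to L^2(\Omega)$ is defined by $S^*w=-\partial_AGw$. Smooth functions that vanish near the corners are dense in $H^1(\Omega)$, so Green's formula

$$(w,v)=a(Gw,v)+\langle S^*w,v\rangle\qquad\forall v\in H^1(\Omega) \tag{2.4}$$

holds. In particular, $Sq$ is the weak solution if $q\in H^{1/2}(\Gamma)$. By (2.3) and duality,

$$\|r^{-1/2}Sq\|\le c\|q\|_\Gamma,\qquad \|Sq\|\le c\|r^\beta q\|_\Gamma. \tag{2.5}$$

We also use the local Schauder estimates [9] in scaled form. Let $\mathcal B$ be a ball with center $x\in\bar\Omega$ and radius $\varrho$, at most a small multiple of $r(x)$. A weak solution $v$ with smooth data in $\mathcal B$ satisfies

$$\varrho^j|D^jv(x)|\le c\Big(\varrho^{-d/2}\|v\|_{L^2(\mathcal B\cap\Omega)}+\sum_{i\le j+1}\varrho^{i+2}\|D^iLv\|_{L^\infty(\mathcal B\cap\Omega)}+\sum_{i\le j+3}\varrho^i\|D_\Gamma^iv\|_{L^\infty(\mathcal B\cap\Gamma)}\Big). \tag{2.6}$$

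With $b=S^*(\bar u-Gf)$, problem (1.2) has the form

$$\text{Minimize }\ \tfrac12\langle Kq,q\rangle+\tfrac\alpha2\|q\|_\Gamma^2-\langle b,q\rangle,\qquad q\in Q_{ad}. \tag{2.7}$$

It has a unique solution $q$. The next result corresponds to [19, Proposition 3.5].

**Proposition 2.2.** *Let $\hat K\ge-\alpha/2$ be bounded and self-adjoint, and let $\hat b\in L^2(\Gamma)$. Then (2.7), with $(\hat K,\hat b)$ in place of $(K,b)$, has a unique solution $\hat q$, and*

$$\|q-\hat q\|_\Gamma\le\tfrac2\alpha\|(K-\hat K)q-(b-\hat b)\|_\Gamma.$$

*Proof.* The functional is strongly convex. Adding the two variational inequalities gives

$$\langle(\hat K+\alpha)(\hat q-q),\hat q-q\rangle\le\langle(K-\hat K)q-(b-\hat b),\hat q-q\rangle.\qquad\square$$

We now introduce the test controls. Let $D=(-\pi,\pi)^{d-1}$. We choose charts $\Phi_I:\bar D\times[0,1]\to\bar\Omega$ with $\Phi_I^{-1}(\Gamma)=\bar D\times\{0\}$. We also choose smooth real functions $\chi_I$ on $\Gamma$, supported in $\Phi_I([-2,2]^{d-1}\times\{0\})$, with $\sum_I\chi_I^2=1$ away from the corners.

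- In case (S), there are finitely many smooth charts, and we set $r_I=1$.
- In case (P), we use a Whitney decomposition of the edges. Each $\Phi_I$ is a similarity of ratio $r_I\le1$, and $r\simeq r_I$ on its image. The functions $\chi_I\circ\Phi_I$ are uniformly bounded in every $C^j$. Each dyadic interval contains a bounded number of the $r_I$.

For $m\in\mathbb Z^{d-1}$, we write $|m|$ for the maximum norm and define $g_{I,m}$ by

$$g_{I,m}(\Phi_I(x,0))=\chi_I(\Phi_I(x,0))\,\big((2\pi)^{d-1}\operatorname{Jac}_I(x)\big)^{-1/2}e^{\mathrm im\cdot x}=:r_I^{(1-d)/2}\psi_I(x)e^{\mathrm im\cdot x},$$

extended by zero. Here $\operatorname{Jac}_I$ is the surface Jacobian. Inner products of complex functions are linear in the first argument. Parseval's identity gives

$$\chi_I^2q=\sum_m\langle q,g_{I,m}\rangle g_{I,m},\qquad\sum_m|\langle q,g_{I,m}\rangle|^2\le\|q\|_\Gamma^2. \tag{2.8}$$

For $m\neq0$ and $X\in\{S,K\}$, we describe $Xg_{I,m}$ by a *profile* in a Hilbert space $Y$. The operator $M_{I,m}$ turns a profile into a function, which is extended by zero outside the chart:

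$$X=S:\qquad Y=L^2(D\times\mathbb R_+),\qquad (M_{I,m}v)(\Phi_I(x,t))=r_I^{-d/2}e^{\mathrm im\cdot x}v(x,|m|t),$$

$$X=K:\qquad Y=L^2(D),\qquad (M_{I,m}v)(\Phi_I(x,0))=r_I^{(1-d)/2}|m|^{-1}e^{\mathrm im\cdot x}v(x).$$

The operator $R_{I,m}$ recovers a profile from a function on the chart by solving these formulas for $v$. For $X=S$, it sets $v(x,\tau)=0$ for $\tau>|m|$. In both cases, $\|M_{I,m}\|\le c$ and $\|R_{I,m}\|\le c|m|$.

**Proposition 2.3.** *Let $X\in\{S,K\}$ and $s\ge3$. For each $I$ there are profiles $P_j(\omega)\in Y$, $0\le j<s$, defined for $\omega\in\mathbb R^{d-1}\setminus\{0\}$, with the following properties. They are compactly supported in $x\in D$. Each of their derivatives in $(x,\omega)$ is bounded in $Y$, uniformly in $I$ and in $|\omega|=1$. The sum $P(m)=\sum_{j<s}|m|^{-j}P_j(m/|m|)$ satisfies*

$$\|Xg_{I,m}-M_{I,m}P(m)\|_{L^2}\le c|m|^{-s},\qquad \|R_{I,m}Xg_{I,m}-P(m)\|_Y\le c|m|^{1-s}. \tag{2.9}$$

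*Proof.* In the chart, $r_I^2L$ becomes a uniformly elliptic operator $\mathcal L$ whose coefficients are bounded in every $C^j$, uniformly in $I$. Put $\lambda=|m|$, $\omega=m/\lambda$, and $\tau=\lambda t$. Taylor expansion of the coefficients at $t=0$ gives

$$e^{-\mathrm im\cdot x}\mathcal L\big[e^{\mathrm im\cdot x}U(x,\lambda t)\big]\sim\lambda^2\sum_{j\ge0}\lambda^{-j}(\mathcal L_jU)(x,\lambda t). \tag{2.10}$$

The $\mathcal L_j$ are differential operators in $(x,\tau)$. Their coefficients are smooth in $x$ and polynomial in $(\tau,\omega)$. The leading operator is

$$\mathcal L_0=-a_0\partial_\tau^2-2\mathrm ia_1\partial_\tau+a_2,$$

with real functions $a_i(x,\omega)$. By ellipticity, $a_0>0$ and $a_0a_2-a_1^2>0$ for $\omega\ne0$. Hence

$$\kappa=\Big(-\mathrm ia_1-\sqrt{a_0a_2-a_1^2}\Big)\big/a_0$$

is smooth, and $\operatorname{Re}\kappa\le-c<0$ for $|\omega|=1$.

Let $\mathcal E$ consist of the functions $e^{\kappa\tau}p$, where $p$ is a polynomial in $\tau$ whose coefficients are smooth in $(x,\omega)$ and vanish for $x\notin\operatorname{supp}\psi_I$. Each $\mathcal L_j$ maps $\mathcal E$ into itself. For $U\in\mathcal E$, truncating (2.10) before $j=J$ leaves an error $\mathcal O(\lambda^{2-J})$, uniformly for $0\le t\le1$. Moreover,

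$$\mathcal L_0(e^{\kappa\tau}p)=e^{\kappa\tau}\Big(2\sqrt{a_0a_2-a_1^2}\;\partial_\tau p-a_0\partial_\tau^2p\Big).$$

So $\mathcal L_0U=F\in\mathcal E$ has a unique solution in $\mathcal E$ with prescribed value at $\tau=0$. For $j<s+2$, we define $U_j,Z_j\in\mathcal E$ recursively by

$$\sum_{i\le j}\mathcal L_iU_{j-i}=0,\qquad\sum_{i\le j}\mathcal L_iZ_{j-i}=U_j.$$

At $\tau=0$ we prescribe $U_0=\psi_I$, and zero for all other functions. All bounds in this recursion are uniform in $I$.

Let $\theta(t)$ be a smooth cutoff that equals $1$ near $t=0$ and $0$ near $t=1$. In the chart, set

$$u^*=r_I^{(1-d)/2}\theta\,e^{\mathrm im\cdot x}\sum_j\lambda^{-j}U_j,\qquad z^*=r_I^{2+(1-d)/2}\theta\,e^{\mathrm im\cdot x}\sum_j\lambda^{-j-2}Z_j,$$

and extend both functions by zero. They are smooth, and $u^*=g_{I,m}$, $z^*=0$ on $\Gamma$. The chart has volume comparable to $r_I^d$, so (2.10) and the exponential decay in $\tau$ give

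$$\|r^{3/2}Lu^*\|+\|Lz^*-u^*\|\le c\lambda^{-s}.$$

Since $Sg_{I,m}-u^*=-GLu^*$, estimate (2.2) with $\gamma=\frac12$ yields $\|Sg_{I,m}-u^*\|\le c\lambda^{-s}$. Next,

$$Kg_{I,m}+\partial_Az^*=S^*(Sg_{I,m}-Lz^*),$$

and the norm of this function is also at most $c\lambda^{-s}$.

On the boundary, $-\partial_Az^*=r_I^{-1}a_3(x)\partial_tz^*$ with a uniformly smooth factor $a_3$. We take $P_j=r_I^{1/2}U_j$ for $X=S$, and $P_j=r_Ia_3\partial_\tau Z_j|_{\tau=0}$ for $X=K$. Removing $\theta$ and the terms with $j\ge s$ costs $\mathcal O(\lambda^{-s})$. This proves the first estimate in (2.9). The second follows by applying $R_{I,m}$, since $R_{I,m}M_{I,m}P(m)-P(m)$ is zero or exponentially small in $\lambda$. □

## 3. *A PRIORI* ERROR ANALYSIS

We first construct the discrete operators. Fix $\varepsilon\in(0,1)$, and set

$$\eta=\frac{\varepsilon}{4k+32},\qquad n=\lceil h^{-\eta}\rceil,\qquad s=\Big\lceil 3+\frac{2k}\eta\Big\rceil,\qquad\rho_0=h^{2k/\beta},\qquad\rho=\rho_0^2. \tag{3.1}$$

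We assume that $h$ is small, and in particular that $n\ge s$. The mesh condition reads $h_T\simeq h\sigma$ on $T$. The set $\mathcal I=\{I:r_I\ge\rho_0\}$ has at most $c|\log h|$ elements.

*Low frequencies.* We solve (1.3) for the controls $g_{I,m}$ with $I\in\mathcal I$ and $|m|\le n^2$. These are at most $c|\log h|n^4\le ch^{-\varepsilon}$ problems, all with the same stiffness matrix. For $I\in\mathcal I$ and $|m|\le sn$, we set

$$y^S_{I,m}=S_hg_{I,m},\qquad y^K_{I,m}=\sum_{I'\in\mathcal I,\ |m'|\le n^2}(S_hg_{I,m},S_hg_{I',m'})\,g_{I',m'}. \tag{3.2}$$

We also set

$$b_h=\sum_{I\in\mathcal I,\ |m|\le n^2}(\bar u-G_hf,S_hg_{I,m})\,g_{I,m}. \tag{3.3}$$

The coefficients in these sums are the Hessian and gradient entries of the tracking term for a finite dimensional control problem of the type studied in [19].

*High frequencies.* Let $|m|>sn$ and $\omega=m/|m|$. If $d=2$, we set $\omega_1=\omega$ and $B_1=1$. If $d=3$, then $\omega$ lies on a side of the square $\{|\omega|=1\}$. We choose $s$ consecutive points $\omega_i\in n^{-1}\mathbb Z^2$ on this side that enclose $\omega$, and let $B_i$ be their Lagrange basis.

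Let $B'_1,\dots,B'_s$ be the Lagrange basis for the nodes $1,\frac12,\dots,\frac1s$. Let $F_n$ truncate the Fourier series of a profile in $x$ to frequencies $|l|\le n$. For $X\in\{S,K\}$, we define

$$y^X_{I,m}=M_{I,m}F_n\tilde P(m),\qquad \tilde P(m)=\sum_i\sum_{p=1}^sB_i(\omega)\,B'_p\Big(\frac n{|m|}\Big)\,R_{I,pn\omega_i}\,y^X_{I,pn\omega_i}. \tag{3.4}$$

The points $pn\omega_i$ are lattice points of norm $pn\le sn$, so only the functions (3.2) enter. Finally, we set

$$\tilde X_hq=\operatorname{Re}\sum_{I\in\mathcal I}\sum_{m\in\mathbb Z^{d-1}}\langle q,g_{I,m}\rangle\,y^X_{I,m}, \tag{3.5}$$

and replace $\tilde K_h$ by its symmetric part. These operators are not of finite rank in general, but applying them requires no further solution of a differential equation.

Our main result is the following.

**Theorem 3.1.** *Assume (S) or (P), with the meshes of Section 1 and the parameters (3.1). There are $c,h_0>0$, independent of $\alpha$, $Q_{ad}$, $f$, and $\bar u$, such that the following statements hold for $h\le h_0$.*

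(i) *$\|S-\tilde S_h\|_{L^2(\Gamma)\to L^2(\Omega)}\le ch^{k+1-\varepsilon}$ and $\|K-\tilde K_h\|_{L^2(\Gamma)\to L^2(\Gamma)}\le ch^{2k-\varepsilon}$.*

(ii) *Let $f,\bar u\in L^2(\Omega)$, and let $q_h$ solve (1.2) with $(\tilde S_h,G_h)$ in place of $(S,G)$. Then*

$$\|q-q_h\|_\Gamma\le\frac c\alpha h^{2-\varepsilon}\big(\|f\|+\|\bar u\|+\|q\|_\Gamma\big).$$

(iii) *Let $f,\bar u\in C^\infty(\bar\Omega)$ and $ch^{2k-\varepsilon}\le\alpha/2$. Then (2.7) with $(\tilde K_h,b_h)$ in place of $(K,b)$ has a unique solution $q_h$, and*

$$\|q-q_h\|_\Gamma\le\frac c\alpha h^{2k-\varepsilon}\big(C_{f,\bar u}+\|q\|_\Gamma\big),$$

*where $C_{f,\bar u}$ is a $C^j(\bar\Omega)$-norm of the data, with $j$ depending on $k$ and $\varepsilon$.*

*The state $u_h=\tilde S_hq_h+G_hf$ satisfies $\|u-u_h\|=\mathcal O(h^{2-\varepsilon})$ in (ii) and $\|u-u_h\|=\mathcal O(h^{k+1-\varepsilon})$ in (iii).*

**Remark 3.2.** Without extrapolation, the theorem fails. In case (S), $S^*$ maps $L^2(\Omega)$ onto $H^{1/2}(\Gamma)$, so $\|Sg\|\ge c\|g\|_{H^{-1/2}(\Gamma)}$. For large $C$, Weyl's law shows that the Laplace–Beltrami eigenfunctions with eigenvalues below $Ch^{-2}$ span a space of larger dimension than $V_h|_\Gamma$. This space contains a unit vector $g$ with $\Pi_hg=0$. Then $S_hg=0$ and $\|Sg\|\ge ch^{1/2}$. Consequently,

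$$\|S-S_h\|\ge ch^{1/2},\qquad\|K-S_h^*S_h\|\ge ch.$$

For $Q_{ad}=\mathbb Rg$, $f=0$, and $\bar u=Sg/\|Sg\|$, the standard scheme returns the control $0$, whereas $\|q\|_\Gamma\ge c(\alpha)h^{1/2}$.

The proof of Theorem 3.1 rests on two propositions. The first shows that the extrapolation is stable. It does not depend on how the low-frequency data were computed.

**Proposition 3.3.** *Let $X\in\{S,K\}$, and suppose that $\|Xg_{I,m}-y^X_{I,m}\|_{L^2}\le\delta$ for $I\in\mathcal I$ and $|m|\le sn$. Then (3.5) defines a bounded operator, and*

$$\|X-\tilde X_h\|\le c|\log h|\,n^d(\delta+n^{-s})+c\rho_0^\beta.$$

*Proof.* Taking real and symmetric parts does not increase the error. The function $\sum_{I\notin\mathcal I}\chi_I^2q$ is supported in $\{r\le c\rho_0\}$. By (2.5), its image under $X$ has norm at most $c\rho_0^\beta\|q\|_\Gamma$.

Fix $I\in\mathcal I$, omit the indices $I$ and $X$, and let $\|q\|_\Gamma=1$. By (2.8), the numbers $c_m=\langle q,g_m\rangle$ satisfy $\sum_m|c_m|^2\le1$. It remains to bound $\sum_mc_m(Xg_m-y_m)$. The terms with $|m|\le sn$ contribute at most $cn^{(d-1)/2}\delta$.

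For the other terms, let $v_m$ be profiles with Fourier coefficients $\hat v_m(l)$ in $x$. For fixed $l$, the exponentials $e^{\mathrm i(m+l)\cdot x}$ are orthogonal on $D$. Therefore,

$$\Big\|\sum_mc_mM_mv_m\Big\|_{L^2}\le c\sum_l\sup_m\|\hat v_m(l)\|, \tag{3.6}$$

where the last norm is that of $L^2(\mathbb R_+)$ or of $\mathbb C$. We split

$$Xg_m-y_m=\big(Xg_m-M_mP(m)\big)+M_m(1-F_n)P(m)+M_mF_n\big(P(m)-\tilde P(m)\big).$$

By (2.9), the first part contributes at most $c\sum_{|m|>sn}|m|^{-s}\le cn^{d-1-s}$. The profiles $P(m)$ are uniformly smooth and compactly supported in $x$. By (3.6), the second part thus contributes at most $cn^{-s}$.

For the third part, we use that Lagrange interpolation reproduces polynomials:

$$\sum_pB'_p(n/|m|)\,(pn)^{-j}=|m|^{-j},\qquad 0\le j<s.$$

It follows that

$$\sum_{i,p}B_i(\omega)B'_p(n/|m|)\,P(pn\omega_i)=\sum_{j<s}|m|^{-j}\sum_iB_i(\omega)P_j(\omega_i)=P(m)+\mathcal O(n^{-s})$$

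in $Y$. The weights are bounded in terms of $s$. At each node $\nu=pn\omega_i$, estimate (2.9) gives

$$\|R_\nu y_\nu-P(\nu)\|_Y\le cn(\delta+n^{-s}).$$

Hence $\|P(m)-\tilde P(m)\|_Y\le cn(\delta+n^{-s})$. Only $(2n+1)^{d-1}$ values of $l$ occur in (3.6), so the third part contributes at most $cn^d(\delta+n^{-s})$. Summation over $I\in\mathcal I$ completes the proof. □

The second proposition bounds the finite element errors for the test controls. The essential points are that the power of the frequency is fixed and that the bounds are uniform in $r_I$.

**Proposition 3.4.** *Let $g=g_{I,m}$ and $g'=g_{I',m'}$ with $I,I'\in\mathcal I$ and $|m|,|m'|\le\lambda$, where $\lambda\ge1$. Set $E=|\log h|\,\lambda^{2k+12}$. Then:*

(i) *$\|Sg-S_hg\|\le cEh^{k+1}$;*

(ii) *$|(Sg,Sg')-(S_hg,S_hg')|\le cEh^{2k}$;*

(iii) *$\|Gf-G_hf\|\le ch^2\|f\|$ for $f\in L^2(\Omega)$;*

(iv) *for smooth $f$ and $\bar u$, we have $\|Gf-G_hf\|\le cC_{f,\bar u}|\log h|\,h^{k+1}$ and*

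$$|(\bar u-Gf,Sg)-(\bar u-G_hf,S_hg)|\le cC_{f,\bar u}Eh^{2k}.$$

*Proof.* We treat real and imaginary parts separately. Let $u=Sg$, $u_h=S_hg$, and $e=u-u_h$, and let $i_h$ be the Lagrange interpolation operator.

*Step 1: Regularity.* We have $|D_\Gamma^jg|\le c\lambda^jr^{-1/2-j}$. We combine (2.6) with (2.5), and then with (2.2) for $\gamma=-\frac12$. For every $j$, this gives

$$|D^ju|\le c\lambda^{j+3}r^{-1/2-j},\qquad |D^j_\Gamma Kg|\le c\lambda^{j+5}r^{-1/2-j}. \tag{3.7}$$

Call $w$ *$\Lambda$-regular* if $\|w\|\le\Lambda$ and $|D^jw|\le\Lambda r^{-1/2-j}$ for $j\le k+3$. For such $w$, the same estimates give

$$|D^jGw|\le c\Lambda r^{1/2-j},\qquad j\le k+2.$$

The function $u$ is $\Lambda_0$-regular with $\Lambda_0=c\lambda^{k+6}$. For smooth data, $f$ and $\bar u-Gf$ are $cC_{f,\bar u}$-regular.

*Step 2: Approximation of adjoint states.* In case (P), let $\zeta$ be a smooth cutoff at scale $\rho$ that vanishes for $r\le\rho$ and equals $1$ for $r\ge2\rho$. In case (S), let $\zeta=1$. For $z=Gw$, set $z_h=i_h(\zeta z)\in V_h^0$.

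By (2.2) with $\gamma=-\frac12-2\beta$, we have $[(1-\zeta)z]_{-1/2}\le c\rho^{2\beta}\|w\|$. We apply the interpolation estimates to $\zeta z$, using $h_T\simeq h\sigma$ and $\int_\Omega\sigma^{-2}\le c|\log h|$. This yields

$$[z-z_h]_{-1/2}\le\begin{cases}ch\|w\|&\text{for }w\in L^2(\Omega),\\ c\Lambda|\log h|^{1/2}h^k&\text{for }\Lambda\text{-regular }w.\end{cases} \tag{3.8}$$

The first line uses (2.2) with $\gamma=-\frac12$. Similarly, we compare $S^*w$ with $i_h(\zeta S^*w)$, using (2.3) and $\int_\Gamma\sigma^{-1}\le c|\log h|$. For $\Lambda$-regular $w$, we obtain

$$\|(1-\Pi_h)S^*w\|_\Gamma\le c\Lambda|\log h|^{1/2}h^{k+1}. \tag{3.9}$$

Since $\|\nabla v\|\le c[v]_{-1/2}$, estimate (3.8) and the Aubin–Nitsche argument prove (iii) and the first part of (iv).

*Step 3: Approximation of the state.* In case (P), extend $g$ into its chart by a cutoff in $t$. Subtracting this extension from $u$ leaves a function $u^0\in H_0^1(\Omega)$ with $\|\nabla u^0\|\le c\lambda r_I^{-1/2}$. We have $u=u^0$ for $r\le2\rho$, so Hardy's inequality gives

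$$[(1-\zeta)u]_{1/2}\le c\lambda(\rho/\rho_0)^{1/2}\le c\lambda h^k.$$

In both cases, (3.7) now implies

$$[u-i_h(\zeta u)]_{1/2}\le c\Lambda_0|\log h|^{1/2}h^k,\qquad\|g-\Pi_hg\|_\Gamma\le\|g-i_hg\|_\Gamma\le c\Lambda_0h^{k+1}.$$

Extend $\Pi_hg-i_hg$ by zero at the interior nodes. By scaling, this extension has $[\,\cdot\,]_{1/2}$-norm at most $ch^{-1/2}\|\Pi_hg-i_hg\|_\Gamma$. Adding it to $i_h(\zeta u)$ gives $v_h\in V_h$ with trace $\Pi_hg$ and

$$[u-v_h]_{1/2}\le c\Lambda_0|\log h|^{1/2}h^k.$$

*Step 4: Weighted stability.* Let $\xi_h=v_h-u_h\in V_h^0$. We use the superapproximation property, cf. [16]:

$$\|\nabla(\sigma\xi_h-i_h(\sigma\xi_h))\|_{L^2(T)}\le ch\big(\|\xi_h\|_{L^2(T)}+\|\sigma\nabla\xi_h\|_{L^2(T)}\big).$$

It is trivial in case (S). In case (P), it follows from $D^{k+1}\xi_h=0$ on $T$, Leibniz' rule, and inverse estimates. By (2.1) and Galerkin orthogonality,

$$c[\xi_h]_{1/2}^2\le a(\xi_h,\sigma\xi_h-i_h(\sigma\xi_h))+a(v_h-u,i_h(\sigma\xi_h))\le Ch[\xi_h]_{1/2}^2+C[u-v_h]_{1/2}[\xi_h]_{1/2}.$$

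For small $h$, we conclude that $[e]_{1/2}\le c\Lambda_0|\log h|^{1/2}h^k$.

*Step 5: Duality.* Green's formula (2.4) and Galerkin orthogonality give

$$(w,e)=a(z-z_h,e)+\langle(1-\Pi_h)S^*w,\,g-\Pi_hg\rangle.$$

The first term is bounded by $c[z-z_h]_{-1/2}[e]_{1/2}$. Taking $w=e$ and using the first line of (3.8), we obtain $\|e\|\le c\Lambda_0|\log h|^{1/2}h^{k+1}$, and hence (i). For $\Lambda$-regular $w$, estimates (3.8) and (3.9) give

$$|(w,e)|\le c\Lambda\Lambda_0|\log h|\,h^{2k}.$$

With $u'=Sg'$ and $e'=Sg'-S_hg'$, the difference in (ii) equals $(e,u')+(u,e')-(e,e')$. This proves (ii).

With $e_f=Gf-G_hf$, the difference in (iv) equals $(\bar u-Gf,e)+(e_f,e)-(e_f,u)$. The first two terms are covered by the preceding estimates. For the last one, let $z=Gu$. Then $(e_f,u)=a(e_f,z-z_h)$, and both factors are estimated by the second line of (3.8). □

We can now prove the main result.

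*Proof of Theorem 3.1.* We apply Proposition 3.4 with $\lambda=n^2$. For $X=S$, the hypothesis of Proposition 3.3 holds with

$$\delta=c|\log h|\,n^{4k+24}h^{k+1}.$$

For $X=K$, let $|m|\le sn$. By (2.8),

$$Kg_{I,m}=\sum_{I',m'}(Sg_{I,m},Sg_{I',m'})\,g_{I',m'}.$$

We compare this series with (3.2) in three parts.

- The charts $I'\notin\mathcal I$ contribute at most $c\rho_0^\beta=ch^{2k}$, by (2.3).
- For $I'\in\mathcal I$ and $|m'|>n^2$, we integrate by parts $j$ times in the chart and use (3.7) with $\lambda=sn$. The coefficients are bounded by $cn^{j+5}|m'|^{-j}$. With $j=s+9$, their sum is at most $c|\log h|\,n^{-s}$.
- There remain at most $c|\log h|\,n^4$ coefficients, whose errors are bounded by Proposition 3.4(ii).

Thus we may take

$$\delta=c|\log h|^2\big(n^{4k+28}h^{2k}+n^{-s}\big).$$

By (3.1), we have $|\log h|^3n^{4k+31}\le ch^{-\varepsilon}$ and $n^{3-s}\le h^{2k}$. Proposition 3.3 now gives (i).

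For smooth data, (2.2) and (2.6) give $|D_\Gamma^jb|\le cC_{f,\bar u}r^{-1/2-j}$ for $j\le s+9$. The same three-part argument, with Proposition 3.4(iv), yields

$$\|b-b_h\|_\Gamma\le cC_{f,\bar u}h^{2k-\varepsilon}. \tag{3.10}$$

Statement (iii) follows from (i), (3.10), and Proposition 2.2. For (ii), we apply Proposition 2.2 with $\hat K=\tilde S_h^*\tilde S_h$ and $\hat b=\tilde S_h^*(\bar u-G_hf)$, and use (i) and Proposition 3.4(iii). The state estimates follow from

$$u-u_h=\tilde S_h(q-q_h)+(S-\tilde S_h)q+(G-G_h)f.\qquad\square$$

## 4. BOX CONSTRAINTS

In Theorem 3.1, the control is not discretized. We now show how to retain the order with finitely many unknowns. Throughout this section, $f$ and $\bar u$ are smooth, $h$ is small, and

$$Q_{ad}=\{q\in L^2(\Gamma):q_-\le q\le q_+\}$$

with real numbers $q_-<q_+$. Constants may also depend on $\alpha$, $q_\pm$, and the data. No assumption is made on the active set.

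Let $W\subset L^2(\Gamma)$ be a finite dimensional space with orthogonal projection $\Pi$. Let $q_W$ solve (2.7) with $(\Pi\tilde K_h\Pi,\Pi b_h)$ in place of $(K,b)$. Writing $\mathcal P$ for the pointwise projection onto $[q_-,q_+]$, we have

$$q_W=\mathcal P(p/\alpha),\qquad p\in W,\qquad p=\Pi b_h-\Pi\tilde K_h\Pi\,\mathcal P(p/\alpha). \tag{4.1}$$

This is a system of $\dim W$ equations for $p$. Set $\delta=h^{2k-\varepsilon}$. Proposition 2.2, Theorem 3.1(i), and (3.10) give

$$\|q-q_W\|_\Gamma\le c\big(\delta+\|(1-\Pi)(b-Kq)\|_\Gamma+\|K(1-\Pi)q\|_\Gamma\big), \tag{4.2}$$

with $c$ independent of $W$.

**Proposition 4.1.** *Assume (S), and let $\|(1-\Pi)v\|_\Gamma\le ch_\Gamma^j\|v\|_{H^j(\Gamma)}$ for $j=1,2$. Then*

$$\|q-q_W\|_\Gamma\le c\big(h^{2k-\varepsilon}+h_\Gamma^2\big).$$

*In particular, $k=1$ and $W=V_h|_\Gamma$ give the order $2-\varepsilon$ in two and three dimensions.*

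*Proof.* By elliptic regularity [14], $b$ is smooth and $K$ maps $H^j(\Gamma)$ into $H^{j+1}(\Gamma)$ for $j=0,1$. Hence $q=\mathcal P((b-Kq)/\alpha)\in H^1(\Gamma)$ and $b-Kq\in H^2(\Gamma)$. Moreover, $\|K(1-\Pi)\|=\|(1-\Pi)K\|\le ch_\Gamma$. Both remaining terms in (4.2) are therefore $\mathcal O(h_\Gamma^2)$. □

For linear elements, (4.1) thus has the same boundary unknowns as the standard variational discretization. Only its matrix and right-hand side have changed.

In the plane, far fewer unknowns suffice, for every $k$. The reason is that $\mathcal P$ maps piecewise polynomials to piecewise polynomials with a comparable number of pieces. A similar effect underlies the high-order regularity for conservation laws found in [8].

**Proposition 4.2.** *Let $d=2$, in case (S) or (P). By solving a number of systems (4.1) that is independent of $h$, each with $\dim W\le ch^{-\varepsilon}$, one obtains a piecewise polynomial control $q^N\in Q_{ad}$ with*

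$$\|q-q^N\|_\Gamma\le ch^{2k-\varepsilon}.$$

*The finite element mesh is not changed.*

*Proof.* Set $N=\lceil6k/(\beta\varepsilon)\rceil$, $\varrho_0=\delta^{1/\beta}$, and $\theta=(\delta\varrho_0^2)^{1/\mu}$. The integer $\mu$ is chosen, independently of $h$, so large that $\theta^{-N}\le h^{-\varepsilon/3}$. We start with $q^0=q_-$ and a partition of $\Gamma$ into $\mathcal O(h^{-\varepsilon/3})$ arcs of length at most $h^{\varepsilon/3}$. The corners are among its knots.

Step $i=1,\dots,N$ consists of three operations.

1. Insert the kinks of $q^{i-1}$ as knots, so that $q^{i-1}$ is a polynomial of degree less than $\mu$ in arc length on each arc. This adds at most $2\mu$ knots per arc.
2. From each arc longer than $2\varrho_0$, cut off two end pieces of length $\varrho_0$. Divide the rest geometrically into pieces whose length is at most $\theta$ times their distance to the ends of the arc.
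3. Let $W_i$ consist of the discontinuous piecewise polynomials of degree less than $\mu$ on the new partition, with projection $\Pi_i$. Set $q^i=q_{W_i}$.

Each step multiplies the number of arcs by at most $c\theta^{-1}|\log h|$. Hence $\dim W_i\le ch^{-\varepsilon}$.

We claim that $v=q^{i-1}$ satisfies

$$\|(1-\Pi_i)(b-Kv)\|_\Gamma\le c\delta. \tag{4.3}$$

On arcs of length at most $2\varrho_0$, the $H^\beta$-bound in (2.3) gives a total error of at most $c\varrho_0^\beta=c\delta$.

Now let $x\in\Gamma$ have distance $\varrho\ge\varrho_0$ from the knots present after operation 1. Since $v$ is bounded, Markov's inequality gives $|D^j_\Gamma v|\le c\varrho^{-j}$ near $x$. We apply (2.6) on balls of radius comparable to $\varrho$, first to $Sv$ and $Gf$, and then to $G(\bar u-Gf-Sv)$. The use of (2.6) for $Sv$ is justified by cutting $v$ off near the knots and passing to the limit in $L^2(\Gamma)$. We obtain

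$$|D_\Gamma^\mu(b-Kv)(x)|\le c\varrho^{-2-\mu}.$$

On the remaining arcs, the polynomial approximation error is thus at most $c\theta^\mu\varrho_0^{-2}=c\delta$. This proves (4.3).

By (2.3), we also have $\|(1-\Pi_i)K\|=\|K(1-\Pi_i)\|\le ch^{\beta\varepsilon/3}$. Since $q^{i-1}\in W_i$, estimates (4.2) and (4.3) yield

$$\|q-q^i\|_\Gamma\le c\delta+ch^{\beta\varepsilon/3}\|q-q^{i-1}\|_\Gamma.$$

After $N$ steps, the error is at most $c\delta+ch^{2k}$. □

## 5. PARABOLIC EQUATIONS

The construction also applies to parabolic problems, which are listed as an open direction in [19]. Assume (S), and denote time by $x_0\in(0,1)$. Let

$$\mathcal S:L^2(\Gamma\times(0,1))\to L^2(\Omega\times(0,1))$$

be the very weak solution operator [14] of $\partial_{x_0}u+Lu=0$ with boundary values $q$ and zero initial value. By a *semidiscrete solution* we mean the Galerkin solution in $V_h$, continuous in time, with boundary values $\Pi_hq$.

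**Theorem 5.1.** *Let $\varepsilon\in(0,1)$, and let $h$ be small. From $\mathcal O(h^{-\varepsilon})$ semidiscrete solutions with smooth boundary data one can construct an operator $\tilde{\mathcal S}_h$ with*

$$\|\mathcal S-\tilde{\mathcal S}_h\|\le ch^{k+1-\varepsilon}.$$

*Let $\bar u\in L^2(\Omega\times(0,1))$, and let $Q_{ad}\subset L^2(\Gamma\times(0,1))$ be nonempty, closed, and convex. The minimizers $q$ and $q_h$ of $\frac12\|\mathcal Sq-\bar u\|^2+\frac\alpha2\|q\|^2$ and $\frac12\|\tilde{\mathcal S}_hq-\bar u\|^2+\frac\alpha2\|q\|^2$ over $Q_{ad}$ satisfy*

$$\|q-q_h\|\le\frac c\alpha h^{k+1-\varepsilon}\big(\|\bar u\|+\|q\|\big).$$

*All norms are space-time $L^2$-norms.*

*Proof.* We extend controls by zero and solve on the time interval $(-\pi,\pi)$ with zero initial value. By causality, restriction to $(0,1)$ recovers $\mathcal S$. We treat $x_0$ as an additional tangential chart variable. Each $\chi_I$ is multiplied by a function in $C_0^\infty(-2,2)$ that equals $1$ on $[0,1]$, so that $\sum_I\chi_I^2q=q$ still holds. For $m=(m_0,m')\in\mathbb Z\times\mathbb Z^{d-1}$, we set

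$$\lambda=\max\big(|m_0|^{1/2},|m'|\big),\qquad\omega=\big(m_0/\lambda^2,\ m'/\lambda\big),$$

and use $\lambda$ in place of $|m|$. Then $\omega$ lies on the boundary of the cube $[-1,1]^d$. The three ingredients of the elliptic proof for $X=S$ change as follows.

*Expansion.* In Proposition 2.3, $a_2$ is replaced by $a_2+\mathrm i\omega_0$. For $\omega\neq0$, the number $a_0(a_2+\mathrm i\omega_0)-a_1^2$ lies outside $(-\infty,0]$. Its principal square root is smooth and has positive real part, so the recursion for the $U_j$ is unchanged. The function $u^*$ vanishes near $x_0=-\pi$. The parabolic energy estimate therefore bounds $\mathcal Sg-u^*$ by the $L^2$-norm of the residual, which proves (2.9).

*Extrapolation.* In (3.4), we use tensor product interpolation at $s^{d-1}$ neighboring points $\omega_i=(\omega_{i,0},\omega_i')\in n^{-1}\mathbb Z^d$ of a face containing $\omega$. The nodes are the lattice points $(p^2n^2\omega_{i,0},\,pn\omega_i')$, for which $\lambda=pn$. The truncation $F_n$ retains $(2n+1)^d$ Fourier modes. There are $\mathcal O(\Lambda^{d+1})$ lattice points with $\lambda\le\Lambda$. For $s>d+1$, the proof of Proposition 3.3 thus gives the bound $cn^{d+1}(\delta+n^{-s})$.

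*Finite element error.* The test controls vanish near the initial time. For $\lambda\le sn\le n^2$, the solutions $u$ are therefore smooth, and their derivatives of a given order are bounded by a fixed power of $n$. Let $\hat u_h$ be the elliptic projection of $u$ with boundary values $\Pi_hu$. The proof of Proposition 3.4(i) uses only smoothness and Galerkin orthogonality. It bounds $u-\hat u_h$ and its time derivative by $cn^Ch^{k+1}$ in $L^2$, with $C$ independent of $s$. The difference between $\hat u_h$ and the semidiscrete solution takes values in $V_h^0$. The energy estimate bounds it by $c\|\partial_{x_0}(u-\hat u_h)\|$, as in [20]. Hence $\delta=cn^Ch^{k+1}$.

We choose $n=\lceil h^{-\eta}\rceil$ with $\eta=\varepsilon/(C+d+1)$, and then $s\ge d+1+(k+1)/\eta$. This proves the operator estimate with $\mathcal O(n^{d+1})$ test controls. The control estimate follows from Proposition 2.2. □

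## 6. CONCLUSIONS

In the settings (S) and (P), the finite dimension of the control space is not needed for almost second order convergence. The accuracy that finite elements reach for smooth controls carries over to all of $L^2(\Gamma)$, with an arbitrarily small loss in the exponent. The following questions remain open.

1. *The loss $\varepsilon$.* The constants depend on $\varepsilon$, and the exponents in (3.1) have not been optimized. We do not know whether $h^{-\varepsilon}$ can be replaced by a constant.

2. *Implementation.* The results are asymptotic, all integrals are assumed to be exact, and no numerical experiments are reported. Practical choices of $n$ and $s$ remain to be determined.

3. *Polyhedra and mixed boundary conditions.* Near an edge of a polyhedron, the number of Whitney charts grows algebraically rather than logarithmically. An additional extrapolation along the edge appears to be necessary. We have also not treated the mixed boundary conditions admitted in [19].

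4. *Nonlinear equations.* Formula (3.5) relies on superposition, so the semilinear problems of [4] require a further idea.
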